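# Von Neumann Graph Entropy in Sublinear Memory: Theory, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann graph entropy (VNGE) and its Jensen–Shannon divergence measure change in evolving networks. We determine almost exactly how much memory is needed to compute them from a stream of graph changes. Consider any undirected graph on $n$ nodes whose weights are nonnegative, polynomially bounded integers, subject to increments and decrements. For every fixed $k\ge7$ we construct a randomized linear sketch, THUMB, with $O(n^{1-1/k}\log^5 n)$ bits and $O(\log n)$ update time. It yields the VNGE, and the divergence between two sketched graphs, to additive error $O(k^{-3}\ln^2k)$. Conversely, error $ck^{-3}$ requires $\Omega(n^{1-1/k})$ bits in one pass, for an absolute constant $c>0$. The same sketch yields the entire eigenspectrum of the trace-normalized Laplacian to $\ell_1$ error $O(1/k)$, which is optimal up to a constant factor. We extend the entropy and eigenspectrum bounds to several passes. The main ingredient is a locality theorem: node strengths and connected subgraphs on at most $r$ nodes determine the VNGE of every nonnegatively weighted graph to error $O(r^{-3}\ln^2r)$.

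## 1. Introduction

Many networks are observed as a sequence of changes, and a basic task is to measure how far one snapshot is from another. The VNGE (Braunstein et al., 2006) is the Shannon entropy of the trace-normalized Laplacian eigenspectrum. Its Jensen–Shannon divergence has been used to reduce multilayer networks (De Domenico et al., 2015) and to detect anomalies (Chen et al., 2019).

The FINGER framework of Chen et al. (2019) replaces the eigenspectrum by a few incrementally updated statistics. Its error is $o(\ln n)$ when the eigenspectrum is balanced, whereas the divergence between two density matrices never exceeds $\ln 2$. Its updates also consult the stored graph. Chen et al. remark that higher-order approximations would involve subgraph patterns. This raises two questions. How much accuracy do patterns of a given size provide? And can a summary much smaller than the node set give the entropy to any prescribed constant accuracy?

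**Contributions.** We answer both questions, using a **T**urnstile **H**eavy-and-**U**niform **M**otif-**B**ased sketch (THUMB). No condition is placed on the degrees or the eigenspectrum. The streaming results assume nonnegative, polynomially bounded integer weights, and the accuracy $\varepsilon$ and number of passes $p$ are fixed.

- Connected patterns on at most $r$ nodes, labeled with strengths, determine the VNGE to error $O(r^{-3}\ln^2r)$. Error $\Omega(r^{-3})$ is unavoidable.
- Estimating the VNGE or the Jensen–Shannon divergence to additive error $\varepsilon$ in one pass takes memory $n^{1-\widetilde\Theta(\varepsilon^{1/3})}$. The upper and lower bounds on the saving in the exponent differ by a factor $O(\ln^{2/3}(1/\varepsilon))$.
- Estimating the eigenspectrum to $\ell_1$ error $\varepsilon$ in one pass takes memory $n^{1-\Theta(\varepsilon)}$. For small $\varepsilon$, the entropy is therefore polynomially cheaper than the eigenspectrum.
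- For the entropy and the eigenspectrum, $p$ passes multiply the saving in the exponent by $\Theta(p)$ in both bounds, until the memory becomes polylogarithmic.

**Related Work.** Numerical methods for the VNGE (Tsitsulin et al., 2020; Benzi et al., 2023) use the whole matrix and vectors of length $n$. Liu et al. (2021) showed that, for unweighted graphs, the entropy of the normalized degree sequence is within one nat of the VNGE. That quantity can be sketched in polylogarithmic memory (Harvey et al., 2008), but its error cannot be made small. Spectral sparsifiers take at least linear memory, and their linear sketches need superlinear dimension for weighted graphs (Chen et al., 2026).

The closest work is by Li & Woodruff (2016). They proved lower bounds $n^{1-g(\varepsilon)}$, with $g(\varepsilon)\to0$, for the SVD entropy and other spectral functions of sparse matrices. They also gave a sublinear algorithm for even Schatten norms of matrices with $O(1)$ nonzeros per row and column. Braverman et al. (2020) estimate spectral sums of sparse matrices in several passes. Cohen-Steiner et al. (2018) estimate the spectrum of the degree-normalized Laplacian from random-walk queries. To our knowledge, no one-pass algorithm with $o(n)$ memory and arbitrarily small constant error was known for the VNGE or the Laplacian eigenspectrum of general graphs. Our lower bounds are reductions from Verbin & Yu (2011) and Assadi & N (2021). Other borrowed tools are credited where they are used.

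## 2. THUMB: Theory and Algorithms

### 2.1 Background and Preliminaries

Let $G$ be a nonempty graph on $n$ nodes whose weight matrix $W=(w_{uv})$ is symmetric and nonnegative with zero diagonal. Write $s_v=\sum_uw_{uv}$ for the strengths, $S=\sum_vs_v$, and $L=\operatorname{diag}(s)-W$. Let $\lambda(G)$ be the sorted eigenvalue vector of $L/S$. The VNGE is $H(G)=-\sum_i\lambda_i\ln\lambda_i$, and

$$\mathrm{JSdiv}(G,G')=H(\overline G)-\tfrac12[H(G)+H(G')].$$

Chen et al. (2019) give $\overline G$ the weights $(W+W')/2$. The divergence between the two density matrices corresponds to the weights $W/S+W'/S'$. The conventions agree when $S=S'$, and our results hold for both.

**Streams.** An update adds an integer of either sign to one weight. Weights remain in $[0,n^{C_0}]$ for a constant $C_0$, on which implicit constants may depend. The stream does not depend on the algorithm's random choices.

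We use the Count-Min sketch (Cormode & Muthukrishnan, 2005), denoted $\mathrm{CM}(\alpha)$. For a nonnegative vector $x$ of polynomial length, it is a linear sketch with $O(\alpha^{-1}\log n)$ counters and $O(\log n)$ update time. It gives $\|x\|_1$ exactly. After shifting and clipping its usual estimates, with probability at least $1-n^{-5}$ it gives values $\check x_i\ge0$ with $x_i-\alpha\|x\|_1\le\check x_i\le x_i$ for all $i$.

**Matrices.** Let $\nu(A,\tau)$ be the number of eigenvalues of a symmetric matrix $A$ that exceed $\tau$. If $A,B$ have sorted eigenvalues $a_i,b_i$, then

$$\int_0^\infty|\nu(A,\tau)-\nu(B,\tau)|\,d\tau\le\sum_i|a_i-b_i|\le\|A-B\|_*,\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm (Mirsky, 1960). The first inequality is an equality for positive semidefinite matrices.

Call $M=D-W$ *dominant* if $W$ is a weight matrix and $D=\operatorname{diag}(d)$ with $d_v\ge\sum_uw_{uv}$. Then $0\preceq M\preceq2D$. Laplacians and their principal submatrices are dominant.

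An *$r$-local sum with load $\Lambda$* is an expression $\sum_R\varphi(R)$ over the node sets $R$ with $1\le|R|\le r$ that are connected in the support of $W$. Each $\varphi(R)$ depends only on the principal submatrix $M[R]$ and on known parameters, and

$$\sum_{R\ni v}|\varphi(R)|\le\Lambda d_v\quad\text{for every }v.$$

The lemmas and theorems below are proved in the supplementary material.

### 2.2 Local Approximation of von Neumann Graph Entropy

For dominant $M$, put $\Gamma(M)=\operatorname{tr}(M\ln M)-\sum_vd_v\ln d_v$. Then

$$H_S(M):=-\operatorname{tr}\Big(\frac MS\ln\frac MS\Big)=\frac1S\Big[\sum_vd_v\ln\frac S{d_v}-\Gamma(M)\Big],\tag{2}$$

and $H(G)=H_S(L)$. It remains to approximate $\Gamma$.

A *closed walk* is a sequence $\gamma=(v_0,\dots,v_j=v_0)$, with $j\ge2$, whose consecutive nodes are adjacent. It has root $v_0$, length $|\gamma|=j$ and node set $R(\gamma)$. Define

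$$\omega_t(\gamma)=\prod_{i=1}^j\frac{w_{v_{i-1}v_i}}{d_{v_i}+t},\qquad\mu(\gamma)=\frac1j\int_0^\infty\omega_t(\gamma)\,dt.$$

**Lemma 1 (Closed-walk expansion).** *For dominant $M$, we have $\Gamma(M)=\sum_\gamma\mu(\gamma)$. Moreover, $\sum_{\gamma:\,v\in R(\gamma)}\mu(\gamma)\le\pi d_v$ for every $v$.*

The identity combines the loop expansion of a determinant (Lyons, 2005; Le Jan, 2011) with the representation of entropy as an integral of log-determinants, as used by Virosztek (2021). The next lemma is the key estimate. It shows that long closed walks have little mass even when each is charged for every node it visits.

**Lemma 2 (Long closed walks).** *For dominant $M$ and $J\ge2$,*

$$\sum_{|\gamma|>J}|R(\gamma)|\,\mu(\gamma)\le\frac{7(2+\ln J)}J\operatorname{tr}D.$$

**Theorem 1 (Locality of the entropy).** *For every $r\ge6$ there are explicit numbers $c_j$, with $|c_j|\le6^r$, such that*

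$$\Gamma_r(M)=\sum_{|R(\gamma)|\le r}c_{|\gamma|}\,\mu(\gamma)$$

*satisfies $|\Gamma(M)-\Gamma_r(M)|=O(r^{-3}\ln^2r)\operatorname{tr}D$ for every dominant $M$. The quantity $\Gamma_r$ is an $r$-local sum with load $\pi6^r$.*

The construction splits the walks at length $J\approx r^2/\ln r$. Chebyshev polynomials reproduce the total contribution of the shorter walks using only walks of length at most $r$. Longer walks are kept exactly if they visit at most $r$ nodes. By Lemma 2, the remaining walks have mass $O(\ln J/(rJ))\operatorname{tr}D$.

The exponent 3 is optimal. Equally large unions of $(r+1)$-cycles and of $(2r+2)$-cycles have the same connected patterns on at most $r$ nodes. By Lemma 5 below, their entropies differ by at least $2/(r+1)^3$.

### 2.3 Local Approximation of the Eigenspectrum

**Theorem 2 (Locality of the eigenspectrum).** *For $r\ge6$, dominant $M$ and $\tau>0$, there is an explicit $r$-local sum $\nu_r(M,\tau)$ with load $2^{O(r)}/\tau$. It is nonnegative and nonincreasing in $\tau$, and*

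$$\int_0^\infty|\nu_r(M,\tau)-\nu(M,\tau)|\,d\tau=O(1/r)\operatorname{tr}D.$$

The proof uses Jackson smoothing, as in the kernel polynomial method (Weiße et al., 2006). We smooth after a diagonal congruence that depends on $\tau$, which makes the error independent of the spread of the strengths.

### 2.4 THUMB in One Pass

We evaluate the local sums on a matrix close to $L$ whose rows are cheap to store. A dominant matrix $\widetilde M=\operatorname{diag}(\tilde d)-\widetilde W$ is an *$\eta$-surrogate* of $L$ if, for all $u,v$,

$$(1-\eta)s_v\le\tilde d_v\le s_v,\qquad0\le w_{uv}-\tilde w_{uv}\le2\eta\max(s_u,s_v).$$

The following lemma is a variant of the nuclear sparsification of Jin et al. (2024).

**Lemma 3 (Surrogates).** *Let $\eta\le1/200$ and $\delta=4\sqrt\eta$. Every $\eta$-surrogate satisfies $\|L-\widetilde M\|_*\le\delta S$ and $|H_S(\widetilde M)-H(G)|\le\delta\ln(n/\delta)$.*

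Local sums are estimated by standard inverse-probability weighting.

**Lemma 4 (Sampling a local sum).** *Let $\Phi=\sum_R\varphi(R)$ be a local sum with load $\Lambda$ on a fixed surrogate. Fix sets $A(R)\subseteq R$ of size at most $b$. Let $I_v$ be $2b$-wise independent indicators with means $\rho_v\ge q>0$. Suppose that $s_v\le\beta\rho_v$ whenever $\rho_v<1$. Then*

$$\widehat\Phi=\sum_R\varphi(R)\prod_{v\in A(R)}\frac{I_v}{\rho_v}\tag{3}$$

*has mean $\Phi$ and variance at most $\Lambda^2S\beta q^{1-b}$.*

From now on, $\eta=(k^3\ln n)^{-2}$ and $\zeta=(C_1^k\ln n)^{-1}$, where $C_1$ is a sufficiently large constant.

**Algorithm 1: THUMB (one pass).** Let $r=k-1$ and $N=\lceil(2n^{k-1}/\zeta^2)^{1/k}\rceil$.

1. Sample nodes $2k$-wise independently with probability $q$, the least power of two that is at least $\min(1,N/n)$. Declare failure if more than $200N$ nodes are sampled.
2. Maintain $\mathrm{CM}(\eta/N)$ of the strength vector and of the edge-weight vector. Maintain $\mathrm{CM}(\eta)$ of each sampled row of $W$. All rows use the same hash functions, and all Count-Min hash functions are independent of the sample.
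3. At query time, call $u$ *heavy* if $\check s_u\ge S/N$, and *light* otherwise. Let $I_u$ indicate that $u$ is heavy or sampled.
4. For heavy $u$, set $\tilde d_u=\check s_u$ and read estimates $w^{(u)}_{uv}$ from the edge-weight sketch. For sampled light $u$, set $\tilde d_u=s_u$ and read $w^{(u)}_{uv}$ from its row sketch. Put $\tilde w_{uv}=(1-\eta)\min(w^{(u)}_{uv},w^{(v)}_{uv})$.
5. Apply (3), with $A(R)=R$, to $\Phi=\sum_v\tilde d_v\ln(S/\tilde d_v)-\Gamma_r(\widetilde M)$. Return $\widehat H=\widehat\Phi/S$.

Treating heavy nodes separately from sampled ones is a familiar device in graph streaming; see, for example, Azarmehr et al. (2025).

**Theorem 3 (One-pass sketch).** *For $7\le k\le n$, Algorithm 1 maintains a linear sketch of $W$ with $O(k^6n^{1-1/k}\log^5n)$ bits, using $O(\log n)$ word operations per update. With probability at least $0.9$, the sketch yields $\widehat H$ and $\widehat\lambda$ such that*

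$$|\widehat H-H(G)|=O\Big(\frac{\ln^2k}{k^3}\Big),\qquad\|\widehat\lambda-\lambda(G)\|_1=O\Big(\frac1k\Big).\tag{4}$$

*The vector $\widehat\lambda$ is reported as $O(k\log n)$ values with multiplicities. A query takes time $n^{O(k)}$ and $\mathrm{poly}(k,\log n)$ additional memory.*

### 2.5 THUMB in Several Passes

Further passes allow us to explore around the sampled nodes, as Assadi & N (2021) do for cycles. Only a few nodes of each pattern then need to be sampled.

**Theorem 4 (Several passes).** *Let $7\le k\le n$, $3\le p\le k+2$ and $b=\lceil k/(p-2)\rceil$. There is a $p$-pass algorithm that achieves (4) with probability at least $0.9$, using $n^{1-1/b}(k\log n)^{O(p)}$ bits.*

## 3. Lower Bounds

The lower bounds rest on an exact calculation for cycles.

**Lemma 5 (Short and long cycles).** *Let $\ell\ge4$, and let $G_1,G_2$ be unweighted graphs on $n$ nodes. Each is a disjoint union of cycles covering $\alpha n$ nodes and the same collection of paths, with no isolated nodes. The cycles have length $\ell$ in $G_1$ and $2\ell$ in $G_2$. Let $K$ be the uniformly weighted complete graph with the same total weight. Then*

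$$H(G_2)-H(G_1)\ge\frac{2\alpha}{\ell^3},\qquad\|\lambda(G_1)-\lambda(G_2)\|_1\ge\frac\alpha\ell,$$

$$\mathrm{JSdiv}(G_1,K)-\mathrm{JSdiv}(G_2,K)\ge\frac{\alpha}{2\ell^3}.$$

**Theorem 5 (Memory lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix $k\ge4$ and $p\ge1$. Suppose that an algorithm, with probability at least $2/3$, estimates $H$ within $c/k^3$, or $\mathrm{JSdiv}$ within $c/k^3$, or $\lambda$ within $\ell_1$ error $c/k$. Then for infinitely many $n$ it needs $\Omega_k(n^{1-1/k})$ bits if it makes one pass, and $n^{1-O(p/k)}$ bits if it makes $p$ passes. This holds even for insertion-only streams.*

Choosing $k$ in terms of the desired error gives the following summary.

**Corollary 1 (Accuracy, passes and memory).** *Fix a sufficiently small $\varepsilon>0$. For $p$ up to the sufficient number of passes in the third row, the following bounds hold, up to factors $(\log n)^{O(p)}$ and constants depending on $\varepsilon$.*

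| | VNGE, additive error $\varepsilon$ | Eigenspectrum, $\ell_1$ error $\varepsilon$ |
|---|---|---|
| Sufficient memory in $p$ passes | $n^{1-\Omega(p\varepsilon^{1/3}/\ln^{2/3}(1/\varepsilon))}$ | $n^{1-\Omega(p\varepsilon)}$ |
| Necessary memory in $p$ passes | $n^{1-O(p\varepsilon^{1/3})}$ | $n^{1-O(p\varepsilon)}$ |
| Passes sufficient for polylogarithmic memory | $O(\varepsilon^{-1/3}\ln^{2/3}(1/\varepsilon))$ | $O(1/\varepsilon)$ |
| Passes necessary for $n^{o(1)}$ memory | $\Omega(\varepsilon^{-1/3})$ | $\Omega(1/\varepsilon)$ |

For the upper bounds, take $k=\Theta(\varepsilon^{-1/3}\ln^{2/3}(1/\varepsilon))$ or $k=\Theta(1/\varepsilon)$. Use Theorem 3 when $p\le2$. Otherwise use Theorem 4, where $1/b\ge p/(6k)$, and $b=1$ when $p=k+2$. For the lower bounds, take $k=\Theta(\varepsilon^{-1/3})$ or $k=\Theta(1/\varepsilon)$ in Theorem 5.

## 4. Applications

**Comparing snapshots.** A monitor can discard the graphs of a sequence, keep their sketches, and decide later which pairs to compare.

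**Corollary 2 (Jensen–Shannon divergence from sketches).** *Let $7\le k\le n$, and let $G_1,\dots,G_T$ be nonempty graphs on the same nodes, with weights as in Section 2.1. Store $O(\log T)$ independent THUMB sketches of each graph, using the same randomness for all graphs. With probability at least $0.9$, the sketches yield every $\mathrm{JSdiv}(G_i,G_j)$ to additive error $O(k^{-3}\ln^2k)$.*

Indeed, $H$ is invariant under scaling, so $\overline G$ may be given the integer weights $W+W'$ or $S'W+SW'$. These remain polynomially bounded, and their sketches are obtained by linearity. Apply Theorem 3 to each of the $O(T^2)$ entropies, take medians, and use a union bound. The Jensen–Shannon distance $\sqrt{\mathrm{JSdiv}}$ is then known within $O(k^{-3/2}\ln k)$.

**Negative edge weights.** Chen et al. (2019) list this extension as future work. Suppose that positive and negative ties are updated as two nonnegative layers $W^+$ and $W^-$. Let $D$ contain the strengths of $W^++W^-$, and consider the signed Laplacian $L^\pm=D-W^++W^-$. The double cover with weights $\left(\begin{smallmatrix}W^+&W^-\\W^-&W^+\end{smallmatrix}\right)$ has a Laplacian orthogonally similar to $(D-W^+-W^-)\oplus L^\pm$ (Gremban, 1996). The entropy of $L^\pm/\operatorname{tr}L^\pm$ is therefore

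$$2H(\text{cover})-H(W^++W^-)-2\ln2,$$

and two sketches estimate it to the same order of accuracy.

**Other spectral statistics.** By (4), one sketch gives $\sum_if(\lambda_i)$ within $O(1/k)$ for all 1-Lipschitz functions $f$ simultaneously. It also gives every partial sum of the largest eigenvalues of $L/S$ to that accuracy.

## 5. Conclusion

The VNGE of a weighted graph stream can be estimated to any constant accuracy with polynomially sublinear memory. With about $n^{1-1/k}$ bits, the best one-pass error lies between $\Omega(k^{-3})$ and $O(k^{-3}\ln^2k)$ for the entropy, and is $\Theta(1/k)$ for the eigenspectrum. We have not closed the factor $\ln^2k$. The savings are asymptotic, the query procedure is not optimized, and we report no experiments.

# Supplementary Material

## A. An Estimate for Killed Random Walks

Fix a dominant $M$, $t>0$ and $0<z\le1$. Consider the killed Markov chain with transition matrix $z(D+tI)^{-1}W$. Let $g(u,v)$ be its expected number of visits to $v$ when started at $u$, counting time zero. Let $h(u,v)$ be the probability that it ever visits $v$.

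Split a closed walk rooted at $u$ at its first visit to $v\ne u$, and sum over $v$. This gives

$$B(u):=\sum_{\gamma\text{ rooted at }u}z^{|\gamma|}\omega_t(\gamma)\,(|R(\gamma)|-1)=\sum_{v\ne u}h(u,v)\,g(v,u).$$

We claim that

$$B(u)\le\min\Big\{\frac1{(1-z)^2},\ \frac{d_u^2}{t(d_u+t)}\Big\}.\tag{S1}$$

The row sums of $g$ are at most $1/(1-z)$, and $h\le g$. This proves the first bound.

For the second bound, put $a=d_u/(d_u+t)$. The chain started at $u$ survives its first step with probability at most $a$. Hence $h(u,v)\le a$ for $v\ne u$, and the chain is killed at a node other than $u$ with probability at most $a$. The killing probability at $v$ is at least $t/(d_v+t)$, so

$$\sum_{v\ne u}g(u,v)\frac t{d_v+t}\le a.$$

Since $g=(D+tI-zW)^{-1}(D+tI)$ and the first factor is symmetric, we have $g(u,v)/(d_v+t)=g(v,u)/(d_u+t)$. Thus $\sum_{v\ne u}g(v,u)\le d_u/t$. Multiplying by the bound $a$ on $h$ proves (S1).

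## B. Proof of Lemma 1

Let $P_t=(D+tI)^{-1/2}W(D+tI)^{-1/2}$. Its eigenvalues lie in $(-1,1)$ because $D+tI\pm W\succ0$, and its trace is zero. Therefore

$$\ln\frac{\det(D+tI)}{\det(M+tI)}=-\ln\det(I-P_t)=\sum_{j\ge2}\frac{\operatorname{tr}P_t^j}j=\sum_\gamma\frac{\omega_t(\gamma)}{|\gamma|}.\tag{S2}$$

Put $f(x)=x\ln x$, so that $\int_0^T\ln(x+t)\,dt=f(x+T)-f(x)-T$. The integral of the left side of (S2) over $(0,T)$ is

$$\Gamma(M)+\operatorname{tr}f(D+TI)-\operatorname{tr}f(M+TI).$$

We have $f(x+T)=f(T)+xf'(T)+O(x^2/T)$ and $\operatorname{tr}D=\operatorname{tr}M$. The integral therefore tends to $\Gamma(M)$ as $T\to\infty$. All terms on the right of (S2) are nonnegative, so termwise integration proves the identity.

Next, subtract from (S2) the same identity for $M$ with row and column $v$ deleted. By Cramer's rule, with $z=1$ in Section A,

$$\sum_{\gamma:\,v\in R(\gamma)}\frac{\omega_t(\gamma)}{|\gamma|}=\ln[(I-P_t)^{-1}]_{vv}=\ln g(v,v).$$

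Every closed walk visits at least two nodes, so $g(v,v)\le1+B(v)\le1+d_v^2/t^2$. Finally, $\int_0^\infty\ln(1+d_v^2/t^2)\,dt=\pi d_v$. ∎

## C. Proof of Lemma 2

Let $z=e^{-x}$ with $0<x\le1/2$, so that $1-z\ge3x/4$. Integrate (S1) over $t$, using the first bound for $t\le(1-z)^2d_u$ and the second bound thereafter:

$$\int_0^\infty B(u)\,dt\le d_u\big[1+\ln(1+(1-z)^{-2})\big]\le2d_u\,[1+\ln(1/x)].$$

The last step uses $1+(1-z)^{-2}\le e/x^2$. Sum over $u$ and use $|R(\gamma)|\le2(|R(\gamma)|-1)$ to obtain

$$\sum_\gamma|\gamma|e^{-x|\gamma|}\,|R(\gamma)|\,\mu(\gamma)\le4\,[1+\ln(1/x)]\operatorname{tr}D.$$

Integration over $0<x\le1/J$ gives

$$\sum_\gamma(1-e^{-|\gamma|/J})\,|R(\gamma)|\,\mu(\gamma)\le\frac{4(2+\ln J)}J\operatorname{tr}D.$$

When $|\gamma|>J$, the first factor exceeds $1-1/e>4/7$. ∎

## D. Proof of Theorem 1

Set $J=\lfloor(r-1)^2/(6\ln r)\rfloor$, which is at least 2. We use the classical Chebyshev approximation of monomials (see Sachdeva & Vishnoi, 2014). Let $Y_i$ be a sum of $i$ independent uniform signs, and let $T_m$ be the Chebyshev polynomial of degree $m$. Since $\cos^i\theta=\mathbb E\cos(Y_i\theta)$, we have $x^i=\mathbb E\,T_{|Y_i|}(x)$. Define

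$$q_i(x)=\mathbb E\big[T_{|Y_i|}(x)\,\mathbf 1\{|Y_i|\le r-2\}\big].$$

For $0\le i\le J$ and $|x|\le1$, Hoeffding's inequality gives

$$|x^i-q_i(x)|\le2e^{-(r-1)^2/(2J)}\le2r^{-3}.$$

Write $\sum_{j=2}^Jx^2q_{j-2}(x)/j=\sum_ja_jx^j$, where $a_j=0$ unless $2\le j\le r$. On $[-1,1]$,

$$\Big|\sum_{j=2}^J\frac{x^j}j-\sum_ja_jx^j\Big|\le\frac{2\ln J}{r^3}\,x^2.\tag{S3}$$

By Cauchy–Schwarz and $w_{uv}\le\min(d_u,d_v)$, summing over ordered adjacent pairs,

$$\int_0^\infty\operatorname{tr}P_t^2\,dt=\sum_{u,v}\int_0^\infty\frac{w_{uv}^2\,dt}{(d_u+t)(d_v+t)}\le\sum_{u,v}\frac{w_{uv}^2}{\sqrt{d_ud_v}}\le\operatorname{tr}D.$$

Sum (S3) over the eigenvalues of $P_t$ and integrate over $t$. This gives

$$\Big|\sum_{|\gamma|\le J}\mu(\gamma)-\sum_{|\gamma|\le r}|\gamma|\,a_{|\gamma|}\,\mu(\gamma)\Big|\le\frac{2\ln J}{r^3}\operatorname{tr}D.$$

Now set $c_j=ja_j+\mathbf 1\{j>J\}$. A closed walk of length at most $r$ visits at most $r$ nodes. Hence, by Lemmas 1 and 2,

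$$|\Gamma-\Gamma_r|\le\frac{2\ln J}{r^3}\operatorname{tr}D+\sum_{|\gamma|>J,\ |R(\gamma)|>r}\mu(\gamma)\le\Big(\frac{2\ln J}{r^3}+\frac{7(2+\ln J)}{rJ}\Big)\operatorname{tr}D.$$

This is $O(r^{-3}\ln^2r)\operatorname{tr}D$.

By the Chebyshev recurrence, the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Thus $|c_j|\le1+r3^r\ln J\le6^r$. Put $\varphi(R)=\sum_{R(\gamma)=R}c_{|\gamma|}\mu(\gamma)$. This depends only on $M[R]$ and vanishes unless $R$ is connected. Lemma 1 bounds the load by $\pi6^r$.

For computation, note that $c_j=1$ when $j>\max(J,r)$. Inclusion–exclusion gives

$$\varphi(R)=\sum_{U\subseteq R}(-1)^{|R\setminus U|}\Big[\Gamma(M[U])+\sum_{j=2}^{\max(J,r)}\frac{c_j-1}j\int_0^\infty\operatorname{tr}(P_t[U]^j)\,dt\Big].\tag{S4}$$

Only matrices of order at most $r$ and integrals of rational functions occur. ∎

## E. Proof of Theorem 2

**The kernel.** Let $m$ be the largest odd integer with $4m-2\le r$, so $m=\Omega(r)$. The function $\kappa(y)=(T_m(y)/y)^4$ is an even polynomial. On $[-1,1]$ we have $|T_m(y)|=|\sin(m\arcsin y)|\le\min(1,m|y|)$. For $|y|\le1/m$ we also have $|T_m(y)|\ge2m|y|/\pi$. Hence

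$$\int_{-1}^1|y|\kappa(y)\,dy\le2m^2,\qquad\int_{-1}^1\kappa(y)\,dy\ge2(2/\pi)^4m^3.$$

Let $Y$ have density proportional to $(1+y)\kappa(y)$ on $[-1,1]$. Since $\kappa$ is even, $\mathbb E[|Y|/(1+Y)]$ is the ratio of these two integrals, which is at most $7/m$. On $[0,2]$, the function $F(z)=\Pr(1+Y<z)$ is a polynomial of degree at most $r$, and $F(0)=0$.

**The approximation.** Define

$$Z=(2D+\tau I)^{-1/2}(M+2D)(2D+\tau I)^{-1/2},\qquad\nu_r(M,\tau)=\operatorname{tr}F(Z).$$

The eigenvalues of $Z$ lie in $[0,2]$. For $y>-1$, put $M_y=(M-2yD)/(1+y)$. The matrix $Z-(1+y)I$ is congruent to $(1+y)(M_y-\tau I)$. By Sylvester's law of inertia,

$$\nu_r(M,\tau)=\mathbb E\,\nu(Z,1+Y)=\mathbb E\,\nu(M_Y,\tau).$$

This is nonnegative and nonincreasing in $\tau$. The difference $M-M_y=y(M+2D)/(1+y)$ has nuclear norm $3|y|\operatorname{tr}D/(1+y)$. By (1), the integrated error is at most $21\operatorname{tr}D/m$.

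**Locality and load.** For $1\le j\le r$, expand $\operatorname{tr}Z^j$ over cyclic sequences of $j$ nodes, and group the terms by their node set $R$. A nonzero term has $R$ connected and depends only on $M[R]$.

Let $|Z|$ denote the entrywise absolute value. The terms containing $v$ have total absolute value at most $j(|Z|^j)_{vv}$. The matrix $|Z|$ is diagonally similar to $(2D+\tau I)^{-1}(3D+W)$. All row sums of this matrix are at most 2, and row $v$ sums to at most $4d_v/\tau$. Therefore $j(|Z|^j)_{vv}\le j2^{j+1}d_v/\tau$.

Finally, $|F|\le1$ on $[0,2]$, so the coefficients of $F$ in the basis $T_i(z-1)$ are at most 2 in absolute value. By the Chebyshev recurrence, its monomial coefficients have absolute sum $2^{O(r)}$. The load is thus $2^{O(r)}/\tau$. ∎

## F. Proofs of Lemmas 3 and 4

**Lemma 3.** Write $W-\widetilde W=E+E^{\mathsf T}$, placing each pair in the row of its endpoint of larger strength and breaking ties arbitrarily. The entries of row $u$ of $E$ lie in $[0,2\eta s_u]$ and sum to at most $s_u$. The row therefore has Euclidean norm at most $\sqrt{2\eta}\,s_u$. The nuclear norm is at most the sum of the row norms, so

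$$\|L-\widetilde M\|_*\le\eta S+2\sqrt{2\eta}\,S\le\delta S.$$

The eigenvalues of $L/S$ and $\widetilde M/S$ lie in $[0,1]$. By (1), the absolute differences $\delta_i$ of the sorted eigenvalues sum to at most $\delta<1/e$. For $x,y\in[0,1]$ with $|x-y|\le1/2$, we have $|x\ln x-y\ln y|\le|x-y|\ln(1/|x-y|)$, as in the inequality of Fannes (1973). By concavity, the entropies differ by at most $\sum_i\delta_i\ln(1/\delta_i)\le\delta\ln(n/\delta)$. ∎

**Lemma 4.** Each product in (3) has mean 1. The terms indexed by $R$ and $R'$ have covariance

$$\varphi(R)\varphi(R')\Big(\prod_{v\in A(R)\cap A(R')}\rho_v^{-1}-1\Big).$$

This vanishes unless the intersection contains a node $v$ with $\rho_v<1$. In that case its absolute value is at most $|\varphi(R)\varphi(R')|\,q^{1-b}/\rho_v$. Using $\tilde d_v\le s_v$, we obtain

$$\operatorname{Var}\widehat\Phi\le q^{1-b}\sum_{v:\rho_v<1}\frac1{\rho_v}\Big(\sum_{R\ni v}|\varphi(R)|\Big)^2\le\Lambda^2q^{1-b}\sum_{v:\rho_v<1}\frac{s_v^2}{\rho_v}\le\Lambda^2S\beta q^{1-b}.\qquad∎$$

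## G. Proof of Theorem 3

**Resources.** The expected sample size is at most $2N$, so Step 1 fails with probability at most $0.01$. We analyze the estimator without this cutoff and add its failure probability at the end.

The sketch is linear in $W$ and has $O(N\eta^{-1}\log n)$ counters of $O(\log n)$ bits. Since $N=O(n^{1-1/k}\log n)$, this gives the stated memory. An update looks up two nodes in the sorted sample and changes at most four Count-Min sketches.

**The surrogate.** For the analysis, apply Step 4 to all nodes as though every row had been sketched. The resulting matrix $\widetilde M$ does not depend on the sample. With probability at least $0.99$, all $n+2$ Count-Min guarantees hold. Fix hash functions for which they do.

A heavy node has $s_u\ge S/N$, so its strength and incident weights are underestimated by at most $\eta S/N\le\eta s_u$. A light node has $s_u\le2S/N$, and its row sketch also has error at most $\eta s_u$. Thus

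$$0\le w_{uv}-\tilde w_{uv}\le\eta\max(s_u,s_v)+\eta w_{uv},\qquad\sum_v\tilde w_{uv}\le(1-\eta)s_u\le\tilde d_u\le s_u.$$

Hence $\widetilde M$ is an $\eta$-surrogate. The algorithm knows its principal submatrix on $\{v:I_v=1\}$, which determines every nonzero term of (3).

Apply Lemma 4 with $b=k-1$ and $\beta=2S/(Nq)$. If $q=1$, the variance is zero. Otherwise it is at most $2\Lambda^2S^2n^{k-1}/N^k$. In both cases, for every $r$-local sum with load $\Lambda$,

$$\mathbb E\,|\widehat\Phi-\Phi|\le\zeta\Lambda S.\tag{S5}$$

**The entropy.** Every nonzero $\tilde d_v$ lies in $[1/2,S]$. The sum in Step 5 therefore has load at most $\pi6^r+\ln(2S)$. For large $C_1$, (S5) and Markov's inequality bound the sampling error of $\widehat H$ by $O(k^{-3})$ with probability at least $0.99$. Lemma 3 contributes a further $O(k^{-3})$, since $k\le n$. By (2) and Theorem 1, the remaining error is $O(k^{-3}\ln^2k)$.

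**The eigenspectrum.** Let $\tau_i=S(1+1/k)^{-i}$, and let $i_*=O(k\log n)$ be the first index with $\tau_{i_*}\le S/(nk)$. On $[\tau_i,\tau_{i-1})$, for $1\le i\le i_*$, let $\widehat\nu$ equal the estimate (3) of $\nu_r(\widetilde M,\tau_i)$. Set $\widehat\nu=0$ elsewhere. The $L^1(0,\infty)$ distance from $\widehat\nu$ to $\nu(L,\cdot)$ has four contributions.

1. The region outside $[\tau_{i_*},S)$ contributes at most $n\tau_{i_*}\le S/k$.
2. By (S5), the expected sampling error is at most $\sum_i(\tau_i/k)\,\zeta2^{O(k)}S/\tau_i$. This is $O(S/k)$ for large $C_1$.
3. By monotonicity, discretization contributes at most
$$\int_0^\infty\Big[\nu_r\Big(\widetilde M,\frac\tau{1+1/k}\Big)-\nu_r(\widetilde M,\tau)\Big]d\tau=\frac1k\int_0^\infty\nu_r(\widetilde M,\tau)\,d\tau=O(S/k).$$
4. Theorem 2, Lemma 3 and (1) bound the distance from $\nu_r(\widetilde M,\cdot)$ to $\nu(L,\cdot)$ by $O(S/k)$.

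The total is $O(S/k)$ with probability at least $0.99$. Round the values of $\widehat\nu$ to the nearest integer in $[0,n]$, which at most doubles the error. Then take its nonincreasing rearrangement, which does not increase its $L^1$ distance to the nonincreasing function $\nu(L,\cdot)$. The result is the counting function of a nonnegative sorted vector $S\widehat\lambda$ with $O(k\log n)$ distinct entries. The equality case of (1) gives $\|\widehat\lambda-\lambda(G)\|_1=O(1/k)$.

The failure probabilities sum to less than $0.1$. A query enumerates the sets $R$ one at a time. It evaluates their terms numerically to precision $n^{-O(k)}$, using (S4) and the expansion in Section E. This takes time $n^{O(k)}$ and $\mathrm{poly}(k,\log n)$ workspace. ∎

## H. Proof of Theorem 4

Take $r=k$. Use the surrogate with $\tilde d_v=s_v$ that keeps exactly the edges with $w_{uv}\ge\eta\max(s_u,s_v)$, at their original weights. Distances below refer to this surrogate.

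**The sets $A(R)$.** Given a connected $R$ with $|R|\le k$, choose a rooted spanning tree by a fixed rule. While its depth exceeds $p-3$, take a deepest node and add its ancestor $p-3$ levels above to $A(R)$. Delete that ancestor's subtree, which has at least $p-2$ nodes. At the end, add the root. Then

$$|A(R)|\le\lfloor(k-1)/(p-2)\rfloor+1=b,$$

and every node of $R$ is within distance $p-3$ of $A(R)$.

**The sample.** Put $N=\lceil(n^{b-1}/\zeta^2)^{1/b}\rceil$, and let $Q\in[n,2n)$ be a power of two. Let the values $\chi(v)$ be $2b$-wise independent and uniform on $\{1,\dots,Q\}$. Define

$$x_v=N\max(1/n,s_v/S),\qquad I_v=\mathbf 1\{\chi(v)\le\lceil Qx_v\rceil\}.$$

Then $\rho_v\ge\min(1,x_v)$. If $N\ge n$, every node is sampled. Otherwise Lemma 4 applies with $q=N/n$ and $\beta=S/N$. In both cases (S5) holds.

**Pass 1.** We locate the sample by random scaling, as in precision sampling (Andoni et al., 2011). Since $Qx_v\ge1$, a sampled node has $\chi(v)\le2Qx_v$. It therefore satisfies

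$$\chi(v)\le2QN/n\qquad\text{or}\qquad y_v:=s_v\lceil Q/\chi(v)\rceil\ge S/(2N).$$

The expected number of nodes of the first kind is at most $2N$, and $\mathbb E\|y\|_1\le S(2+\ln Q)$. With probability at least $0.98$, neither quantity exceeds 100 times its bound.

Maintain $\mathrm{CM}(\alpha)$ of $y$, with $\alpha^{-1}=400N(2+\ln Q)$. Let $U_0$ consist of the nodes of the first kind and those with $\check y_v\ge S/(4N)$. Provided the sketch succeeds, $U_0$ contains the sample and has size $O(N\log n)$.

**Passes $2,\dots,p$.** In pass $i+2$, for $0\le i\le p-3$, maintain $\mathrm{CM}(\eta/2)$ of the row of each $u\in U_i$, with fresh hash functions. This gives $s_u$ exactly. Record the pairs $(u,v)$ whose estimate is positive and at least $\eta s_u/2$. There are at most $2/\eta$ such pairs for each $u$, and they include all surrogate edges at $u$. Add their endpoints to $U_i$ to form $U_{i+1}$. In pass $p$, count the weights of all recorded pairs exactly.

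The algorithm now knows $\widetilde M[U_{p-3}]$, together with $I_v$ and $\rho_v$ on $U_{p-3}$. Every set $R$ with a nonzero term in (3) lies in $U_{p-3}$. The entropy and eigenspectrum arguments of Section G therefore apply without change, and the total failure probability is below $0.1$.

The memory is $N(k\log n)^{O(p)}$. Since $k/b\le p$, we have $N\le n^{1-1/b}2^{O(p)}\ln^2n$, which proves the stated bound. ∎

## I. Proof of Lemma 5

Let $L_1,L_2$ be the two Laplacians. Their common trace satisfies $n\le S\le2n$. The cycle of length $\ell$ has eigenvalues $2-2\cos(2\pi j/\ell)$ for $0\le j<\ell$.

**Entropy.** Let $f(y)=y\ln y$. For $\sigma\ge0$, choose $x\in(0,1]$ with $x+1/x=2+\sigma$. When $x<1$,

$$\ln(2+\sigma-2\cos\theta)=-\ln x-\sum_{j\ne0}\frac{x^{|j|}}{|j|}e^{\mathrm ij\theta}.$$

Multiply by $x+1/x-2\cos\theta$. For $j\ge2$, the Fourier coefficient of $f(2+\sigma-2\cos\theta)$ at $\pm j$ is

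$$b_j(x)=\frac{x^{j-1}}{j(j-1)}-\frac{x^{j+1}}{j(j+1)}.$$

By continuity this also holds at $x=1$, where $b_j(1)=2/(j^3-j)$. The Fourier series converges absolutely. Averaging over the angles $2\pi j/\ell$ retains exactly the frequencies divisible by $\ell$. The paths cancel, so

$$\Delta(\sigma):=\operatorname{tr}f(L_1+\sigma I)-\operatorname{tr}f(L_2+\sigma I)=2\alpha n\sum_{m\ge1\text{ odd}}b_{m\ell}(x).$$

Hence $H(G_2)-H(G_1)=\Delta(0)/S\ge2\alpha/\ell^3$.

**Divergence.** The Laplacian of $K$ is $\sigma(I-\mathbf 1\mathbf 1^{\mathsf T}/n)$, where $\sigma=S/(n-1)\ge1$. Its sum with $L_i$ has the eigenvalues of $L_i+\sigma I$, with one copy of $\sigma$ replaced by zero. Therefore

$$\mathrm{JSdiv}(G_1,K)-\mathrm{JSdiv}(G_2,K)=\frac{\Delta(0)-\Delta(\sigma)}{2S}.$$

Here $x<2/5$. For $j\ge4$ we have $b_j(x)\le\frac12(j+1)x^{j-1}b_j(1)\le\frac12b_j(1)$. The difference is thus at least $\Delta(0)/(4S)\ge\alpha/(2\ell^3)$.

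**Eigenspectrum.** In a cycle of length $2\ell$, the eigenvalues 0 and 4 are simple and all others are double. For $0<\tau<4$, an odd number of its eigenvalues exceed $\tau$. For two cycles of length $\ell$, that number is even. Thus $|\nu(L_1,\tau)-\nu(L_2,\tau)|\ge\alpha n/(2\ell)$ on $(0,4)$. Integrate, apply (1), and divide by $S\le2n$. ∎

## J. Proof of Theorem 5

**One pass.** In the Boolean hidden hypermatching problem, Alice holds $x\in\{0,1\}^m$, where $2k$ divides $m$. Bob holds a partition of the coordinates into blocks of size $k$, and one bit per block. Either each of his bits equals the parity of $x$ on its block, or each differs from it. Verbin & Yu (2011) proved that deciding which case holds, with bounded error, requires a message of $\Omega_k(m^{1-1/k})$ bits from Alice to Bob.

Following their reduction to cycle counting, create nodes $(i,\mathrm{in},a)$ and $(i,\mathrm{out},a)$ for $1\le i\le m$ and $a\in\{0,1\}$. Alice inserts the edges from $(i,\mathrm{in},a)$ to $(i,\mathrm{out},a\oplus x_i)$, and sends the algorithm's memory to Bob. For a block $(i_1,\dots,i_k)$ with bit $e$, Bob joins $(i_j,\mathrm{out},a)$ to $(i_{j+1},\mathrm{in},a)$ for $j<k$. He also joins $(i_k,\mathrm{out},a)$ to $(i_1,\mathrm{in},a\oplus e)$.

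The resulting graph has $n=4m$ nodes. It is a union of $2k$-cycles in the first case and of $4k$-cycles in the second. By Lemma 5 with $\alpha=1$ and $\ell=2k$, each of the three estimates distinguishes the cases when $c$ is small enough.

For the divergence, give the edges of this graph weight $n(n-1)$. Append a complete graph in which every edge has weight equal to the trace $S$ of the unweighted instance. The two graphs then have integer weights and equal totals, so both conventions give the value in Lemma 5.

**Several passes.** Assadi & N (2021, Result 1) prove the following for constant $\ell$. Consider graphs as in Lemma 5, where the paths have $\ell-1$ edges and $\alpha$ is an absolute positive constant. Distinguishing cycles of length $\ell$ from cycles of length $2\ell$, in $p$ passes and with sufficiently large constant probability, requires $n^{1-O(p/\ell)}$ bits.

Take $\ell=k$. By Lemma 5, each of the three estimates solves this problem when $c$ is small enough, with the complete graph appended as above for the divergence. A constant number of parallel repetitions provides the required success probability. ∎
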